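# The Price of Partial Preferences in Learning Plackett-Luce Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much Fisher information is lost when a linear order from a mixture of $k$ Plackett-Luce models is observed through nonadaptively chosen pairwise comparisons, with each alternative in $d$ comparisons on average. Fix $k$, a bound $\eta>1$ on the ratio of weights within a component, and a positive lower bound on the mixing coefficients. For $m$ alternatives and $d$ between a large constant and $(m-1)/2$, every design loses a fraction $\Omega(d^{-1/\eta}\ln^{4k-4}d)$ of the information in some direction at some mixture. Keeping each comparison independently loses at most this order, in every direction at every mixture.

When $m$ is sufficiently large, retaining a constant fraction of the information in the worst case requires $d\ge e^{(4-o(1))k\eta}$ as $k$ grows. Mean squared error behaves better: for a single model, keeping comparisons with probability $p\ge 1/(m-1)$ multiplies the Cramér-Rao bound by $1+\Theta(\frac{1-p}{pm})$.

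## Introduction

The Plackett-Luce model (PL) and its mixtures are standard tools for rank aggregation. They describe linear orders, but agents often report only some pairwise comparisons. Liu et al. (2019) gave an EM framework that learns PL mixtures from such partial orders by sampling linear extensions. They tested it by drawing a linear order, keeping each comparison independently with probability $p$, and taking the transitive closure. With $p=1/2$ and at most ten alternatives, the accuracy was close to that obtained from linear orders. For mixtures they reported a cost of 6% in mean squared error (MSE).

Better samplers and more iterations can reduce the computational part of this cost. The rest is information that the partial orders do not contain, and it limits every improvement of their framework. This leads to our question: *How close to linear orders can partial orders come for learning PL mixtures, even with the best estimator and the best choice of comparisons?*

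**Our Contributions.** We consider *designs* that select the compared pairs, possibly at random, without seeing the answers or the parameter. Let $d$ be the average number of comparisons involving an alternative. We fix the number $k$ of components, a bound $\eta>1$ on $\theta_{\max}/\theta_{\min}$ in each component, and a positive lower bound on the mixing coefficients.

**Result 1: the exact order of the loss.** Let $d$ lie between a large constant and $(m-1)/2$. For the best design, the fraction of Fisher information lost at the worst mixture and direction is

$$\Theta\big(d^{-1/\eta}(\ln d)^{4k-4}\big).$$

Theorem 1 is the lower bound, and Theorem 3 shows that independent sampling attains it. Thus, for small $\delta$ and large $m$, a loss of at most $\delta$ takes $d=\Theta\big(\delta^{-\eta}\ln^{(4k-4)\eta}(1/\delta)\big)$, which does not grow with $m$. The upper bound assumes no separation between components.

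**Result 2: exponential dependence on $k$.** When $m$ is large in terms of $k$ and $\eta$, every design with $d\le e^{(4-\delta)k\eta}$ retains only an exponentially small (in $k$) fraction of the information in some direction at some uniform mixture (Theorem 2).

**Result 3: MSE.** For one PL and $d\ge1$, independent sampling increases the Cramér-Rao bound on MSE by a fraction $\Theta(\frac{1-p}{pm})$. On average over relabelings of the alternatives, no design improves this order (Theorem 4). The same rate holds for well-separated mixtures when $p\le1/2$ and $m$ is large (Corollary 5).

**Related Work.** Independent sampling of comparisons was used by Lu and Boutilier (2014) for Mallows' model. For a single PL, Hajek, Oh, and Xu (2014), Khetan and Oh (2016), and Han and Xu (2025) analyzed estimation from rankings of subsets and other structured partial orders. Goswami (2026) bounded the Fisher information of a linear order by graph Laplacians. A formula of Hajek, Oh, and Xu implies that ranking disjoint blocks of size $d+1\ll m$ loses a fraction of order $\ln d/d$ at equal weights. Theorem 4 removes this logarithm and shows that nothing more can be removed.

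For mixtures, earlier work concerns algorithms (Liu et al. 2019; Nguyen and Zhang 2023) and identifiability (Zhao, Piech, and Xia 2016; Zhao and Xia 2019). The last two papers prove non-identifiability with components that differ in one alternative, and our hard instances come from that family. We know of no earlier matching bounds on the efficiency of partial orders relative to linear orders for PL mixtures.

We borrow several techniques. The martingale in Lemma 3.1 is the sampled risk set construction from survival analysis (Goldstein and Langholz 1992; Borgan, Goldstein, and Langholz 1995). The censoring identity in Theorem 2 is an instance of the hazard formula of Efron and Johnstone (1990). Lemma 3.6 is a strong identifiability statement in the spirit of Chen (1995) and Heinrich and Kahn (2018), but it must hold uniformly in the dimension. Lemma 4.1 refines win counting (Wauthier, Jordan, and Jojic 2013) in stages, as Mao, Weed, and Rigollet (2018) did for noisy sorting.

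## Preliminaries

The alternatives are $1,\dots,m$. In a linear order $R$, let $i_n$ be the $n$-th alternative *from the bottom*, let $A_n=\{i_1,\dots,i_n\}$, and let $n_i$ be the position of $i$ from the bottom. Given $\beta\in\mathbb R^m$, put $\theta_i=e^{\beta_i}$ and $\theta(A)=\sum_{i\in A}\theta_i$. We write $|\cdot|$ for the Euclidean norm.

**Definition 1 (PL and $k$-PL)** *The Plackett-Luce model is $P_\beta(R)=\prod_n\theta_{i_n}/\theta(A_n)$. Its range is $\max_i\theta_i/\min_i\theta_i$. A $k$-PL is a mixture $P=\sum_{r=1}^k\alpha_rP_{\beta_r}$. It is admissible if all ranges are at most $\eta$ and all $\alpha_r\ge\alpha$.*

Here $\eta>1$ and $0<\alpha\le1/k$. Unless stated otherwise, constants and the symbols $\lesssim,\gtrsim,\asymp$ depend only on $k,\eta,\alpha$. Shifting $\beta$ does not change $P_\beta$, so we may either scale $\theta$ into $[1,\eta]^m$ or *center* $\beta$ to have sum zero.

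We can generate $R$ by sorting independent exponential variables $X_i$ with rates $\theta_i$, smallest on top. The score of $\beta_i$ is

$$s_i=1-\sum_{n\ge n_i}\frac{\theta_i}{\theta(A_n)}=\mathbb E[1-\theta_iX_i\mid R].\tag{1}$$

**Definition 2 (Design)** *A design is a random graph $G$ on the alternatives, independent of $R$, whose law does not depend on the parameter. Its degree is the expected average degree of $G$. The observation $V$ is $G$ with its edges oriented by $R$. Independent sampling includes each edge independently with probability $p$, and has degree $d=p(m-1)$.*

Under independent sampling, the transitive closure of $V$ is as informative as $V$. Indeed, given $R$ and the closure, $G$ consists of the cover pairs and an independent $p$-sample of the other comparable pairs. This law does not depend on $R$.

A *direction* consists of numbers $b_r$ with sum zero and vectors $a_r\in\mathbb R^m$. Its score is

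$$f=\frac1P\sum_r\big(b_rP_{\beta_r}+\alpha_r\,\partial_{a_r}P_{\beta_r}\big).$$

The Fisher information in this direction is $\mathbb Ef^2$ for $R$ and $\mathbb E(\mathbb E[f\mid V])^2$ for $V$.

**Definition 3 (Information loss)** *The loss of a design at $P$ is*

$$\rho=\sup_{f\ne0}\frac{\mathbb E\,\mathrm{Var}(f\mid V)}{\mathbb Ef^2}.$$

When the information matrices are nonsingular, $1/(1-\rho)$ is the largest factor by which partial orders increase the Cramér-Rao bound of a scalar function of the parameter. For $k=1$, $\rho$ is also the local convergence rate of exact population EM with linear extensions as the complete data (Dempster, Laird, and Rubin 1977).

## Lower Bounds for All Designs

An alternative that loses all its comparisons has a hidden position near the bottom. A mixture can place a disproportionate share of its information there.

**Theorem 1** *There is a constant $d_0$ such that, for $d_0\le d\le(m-1)/2$, every design of degree at most $d$ has $\rho\gtrsim d^{-1/\eta}(\ln d)^{4k-4}$ at some admissible $k$-PL with equal mixing coefficients.*

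**Proof:** Fix an alternative $i$. Let $R_{-i}$ be the order of the others and $N=n_i-1$. Let $K$ be the number of alternatives in $R_{-i}$ that lie below all neighbors of $i$ in $G$. The event $N\le K$ says that $i$ loses all its comparisons, and on this event $V$ is determined by $G$ and $R_{-i}$. Conditioning on $R_{-i}$ in addition to $V$ gives

$$\mathbb E\,\mathrm{Var}(f\mid V)\ge\mathbb E\big[\mathbf 1_{N\le K}\,\mathrm{Var}(f\mid G,R_{-i},N\le K)\big].\tag{2}$$

**Lemma 1.1** *Under a PL of range at most $\eta$, if $K\ge1$ then $\mathrm{Var}(s_i\mid G,R_{-i},N\le K)\ge1/(4\eta)$.*

**Proof:** Let $w_l$ be the total weight of the bottom $l$ alternatives of $R_{-i}$, and let $h_l=\theta_i/(\theta_i+w_l)$. Definition 1 gives

$$\Pr(N=n\mid R_{-i})=h_n\prod_{l=n+1}^{m-1}(1-h_l).$$

Given $N\le K$, the score $s_i$ is a constant plus $\sum_{l=0}^K(\mathbf 1_{N=l}-h_l\mathbf 1_{N\le l})$. The summands are martingale differences as $l$ decreases. Under the conditional law, the variance is therefore

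$$\mathbb E(1-h_N)\ge\Pr(N\ge1)(1-h_1)\ge h_1(1-h_1)\ge\frac1{4\eta}.\qquad\square$$

Relabel so that alternative $i=1$ has expected degree at most $d$. Let $Q_\lambda$ be the PL in which it has weight $\lambda$ and all others have weight $\eta$. Take the uniform mixture $P$ of $Q_{\lambda_1},\dots,Q_{\lambda_k}$ for distinct $\lambda_r\in[1,\eta]$, and put $D=2k-1$.

Consider the divided difference of $\lambda\mapsto Q_\lambda$ at the nodes $\lambda_1,\lambda_1,\dots,\lambda_k,\lambda_k$. It is a combination of values and first derivatives, and the coefficients of the values sum to zero. Dividing it by $P$ therefore gives a score. As all $\lambda_r\to1$, we have $P\to Q_1$, and $D!$ times this score tends to

$$f=\frac{\partial_\lambda^DQ_\lambda}{Q_\lambda}\Big|_{\lambda=1}=\mathbb E[g_D(X_1)\mid R],\qquad g_j(x)=(-1)^j(x^j-jx^{j-1}).\tag{3}$$

The sample space is finite, so it suffices to bound the ratio in Definition 3 for this $f$ under $Q_1$. By (3), $\mathbb Ef^2\lesssim1$.

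The order $R_{-1}$ is uniform and independent of $N$. For $n\le K$ we have $Q_\lambda(N=n)=T(\lambda)q_\lambda(n)$, where

$$T(\lambda)=\prod_{l=K+1}^{m-1}\frac{\eta l}{\lambda+\eta l}$$

and $q_\lambda$ is the law of $N$ in the same model with $K+1$ alternatives. On $N\le K$, Leibniz's rule at $\lambda=1$ gives

$$f=\sum_{j=0}^D\binom Dj\frac{T^{(D-j)}}{T}\cdot\frac{q^{(j)}}q.$$

Let $x=\sum_{l=K+1}^{m-1}(1+\eta l)^{-1}$. The first derivative of $\ln T$ is $-x$ and the higher ones are $O(1)$. Hence $T^{(j)}/T=(-x)^j+O(x^{j-1})$ for $x\ge1$.

The term $j=0$ is conditionally constant. By Lemma 1.1, $q'/q$ has conditional variance at least $1/(4\eta)$ if $K\ge1$. Each $q^{(j)}/q$ has bounded second moment under $q$, as in (3). So if $K\ge1$ and $x$ is large, the conditional variance of $f$ is $\gtrsim x^{2D-2}$.

It remains to locate $K$. With probability at least $1/3$, alternative 1 has degree at most $d'=\lfloor3d/2\rfloor$. In that case, reveal extra comparisons to make its degree exactly $d'$, which can only decrease the loss. Then $\Pr(K<j)\le jd'/(m-1)$ and $\mathbb EK\le m/d'$. With conditional probability at least $1/8$,

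$$1\le\Big\lfloor\frac{3(m-1)}{4d'}\Big\rfloor\le K\le\frac{8m}{d'}.$$

For these $K$ we have $x=\eta^{-1}\ln d+O(1)$ and $T(1)\ge(K/m)^{1/\eta}\gtrsim d^{-1/\eta}$. Since $2D-2=4k-4$, inequality (2) proves Theorem 1. $\square$

The same instances show how the necessary degree grows with $k$.

**Theorem 2** *Let $\Gamma$ be a Gamma variable with shape $4k-3$ and rate 1. For $m\ge m_0(k,\eta)$, every design of degree at most $d$ satisfies*

$$1-\rho\le2\,\mathbb E\min\{1,de^{-\eta\Gamma}\}$$

*at some admissible $k$-PL with equal mixing coefficients. In particular, if $\delta>0$ and $\ln d\le(4-\delta)k\eta$, then $1-\rho\le Ce^{-ck}$, where $C,c>0$ depend only on $\delta$.*

**Proof:** Take $f$ from (3) and let $g=g_D$. Let $\tau$ be the largest $X_j$ among the neighbors of alternative 1, or zero if there are none. Then $V$ is a function of $G$, $(X_j)_{j\ne1}$ and $\min\{X_1,\tau\}$. Since $|\int_\tau^\infty ge^{-x}dx|=\tau^De^{-\tau}$, the information in this larger observation, given $\tau$, is

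$$\int_0^\tau g^2e^{-x}dx+\tau^{2D}e^{-\tau}=D^2\int_0^\tau x^{2D-2}e^{-x}dx.$$

The identity follows by differentiating in $\tau$. Hence $\mathbb E(\mathbb E[f\mid V])^2\le\mathbb Eg^2\cdot\Pr(\Gamma\le\tau)$, with $\Gamma$ independent of $\tau$. A union bound gives $\Pr(\tau\ge t)\le de^{-\eta t}$ for $t>0$.

With infinitely many alternatives, $X_1$ is determined by the fraction of them that alternative 1 beats. By martingale convergence, $\mathbb Ef^2\ge\frac23\mathbb Eg^2$ for large $m$. Taking the $\lambda_r$ close to 1 proves the first claim. For the second, the expectation in the theorem is at most $\Pr(\Gamma\le(4-\delta/2)k)+e^{-\delta k/2}$, and a Chernoff bound applies. $\square$

## Independent Sampling Matches the Lower Bound

**Theorem 3** *There is a constant $d_0$ such that independent sampling with degree $d\ge d_0$ has $\rho\lesssim d^{-1/\eta}(\ln d)^{4k-4}$ at every admissible $k$-PL.*

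The difficulty is that the scores of nearby components can almost cancel, so approximating each one separately is not enough. We approximate likelihood ratios on complex neighborhoods, which controls all their derivatives. We then measure directions in a norm that accounts for cancellation. Throughout this section,

$$\varepsilon^2=d^{-1/\eta},\qquad L=\ln d,\qquad D=2k-1.$$

### Approximating Likelihood Ratios

For $v\in\mathbb C^m$, let $\langle v\rangle_A=\sum_{i\in A}\theta_iv_i/\theta(A)$. Let $B_n$ consist of $i_n$ and the neighbors that it beats. The unordered collection of pairs $(i_n,B_n)$ is a function of $V$. Put

$$x_n=\langle v\rangle_{A_n},\qquad y_n=\langle v\rangle_{B_n},\qquad z_n=v_{i_n}.$$

Then $S(v):=\sum_iv_is_i=\sum_n(z_n-x_n)$, while $\tilde S(v):=\sum_n(z_n-y_n)$ is a function of $V$.

**Lemma 3.1** *Under a PL of range at most $\eta$, reveal $B_m,i_m,B_{m-1},i_{m-1},\dots$ in turn. Then $y_n-x_n$ and $z_n-y_n$ are martingale differences. With $\kappa=2\eta(1-p)/p$,*

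$$\mathbb E|z_n-y_n|^2\ge\frac n{n+\kappa}\,\mathbb E|z_n-x_n|^2,\tag{4}$$

$$\mathbb E|S(v)-\tilde S(v)|^2=\mathbb E\sum_n|y_n-x_n|^2\lesssim\varepsilon^2|v|^2.\tag{5}$$

**Proof:** Scale $\theta$ into $[1,\eta]^m$. The past determines $A=A_n$ and has revealed no edge inside $A$. For $i\in B\subseteq A$, the conditional probability that $(i_n,B_n)=(i,B)$ is

$$\frac{\theta_i}{\theta(A)}p^{|B|-1}(1-p)^{n-|B|}.$$

Given $B_n$, the alternative $i_n$ is thus drawn from $B_n$ in proportion to $\theta$. This proves the martingale claim.

The weighted variance of $v$ on $B$ is $\sum_{\{i,j\}\subseteq B}\theta_i\theta_j|v_i-v_j|^2/\theta(B)^2$. Therefore

$$\mathbb E\big[|z_n-y_n|^2\mid A\big]=\sum_{\{i,j\}\subseteq A}\frac{\theta_i\theta_j|v_i-v_j|^2}{\theta(A)}\,\mathbb E\frac p{\theta(B_{ij})},$$

where $B_{ij}$ consists of $i$, $j$ and a $p$-sample of the rest of $A$. We have $\mathbb E\theta(B_{ij})\le p(\theta(A)+\kappa)$ and $\theta(A)\ge n$, so Jensen's inequality gives (4).

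By orthogonality, $\mathbb E|y_n-x_n|^2\le\frac\kappa{n+\kappa}\mathbb E|z_n|^2$. The sum over $n$ is thus at most $\sum_i|v_i|^2\,\mathbb E\frac\kappa{n_i+\kappa}$. From $\Pr(n_i\le n)\le\prod_{l=n+1}^m(1-\frac1{\eta l})$ we get $\Pr(n_i\le t)\le(2t/m)^{1/\eta}$ for all $t\ge0$. Since $\eta>1$,

$$\mathbb E\frac\kappa{n_i+\kappa}=\int_0^\infty\frac{\kappa\Pr(n_i\le t)}{(t+\kappa)^2}dt\lesssim(\kappa/m)^{1/\eta}\lesssim\varepsilon^2.\qquad\square$$

**Lemma 3.2** *If $d\ge1$ and $\beta,\beta'$ are centered with ranges at most $\eta$, then $\sum_V\min\{P_\beta(V),P_{\beta'}(V)\}\lesssim e^{-c|\beta-\beta'|^2}$ for a constant $c>0$.*

**Proof:** Let $u=\beta'-\beta$ and $T=\sum_{i<j,\ ij\in G}(u_i-u_j)\mathbf 1_{i\succ j}$. Note that $\sum_{i<j}(u_i-u_j)^2=m|u|^2$. The logistic function has slope at least $1/(4\eta)$ on $[-\ln\eta,\ln\eta]$, so the two means of $T$ differ by at least $pm|u|^2/(4\eta)$.

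Given $R$, the terms of $T$ are independent and bounded, with total variance at most $pm|u|^2$. Also, changing $X_i$ changes $\mathbb E[T\mid R]$ by at most $c_i=p\sum_j|u_i-u_j|$, and $\sum_ic_i^2\le2p^2m^2|u|^2$. By the Bernstein and McDiarmid inequalities, thresholding $T$ halfway between its means has error $\lesssim e^{-c|u|^2}$ under both models. $\square$

Center the components and let $\Delta=\max_{r,s}|\beta_r-\beta_s|$. Let $w_r=P_{\beta_r}/P\le1/\alpha$, and let $\|\cdot\|$ be the $L^2$ norm under the mixture and the design.

**Lemma 3.3** $\|w_r-\mathbb E[w_r\mid V]\|\lesssim\varepsilon\min\{\Delta,L\}$.

**Proof:** Let $\pi_s$ be the posterior probability of component $s$ given $V$. Put $q_s=P_{\beta_s}(\cdot\mid V)$ and $q=\sum_s\pi_sq_s$. Then

$$\alpha_r\big(w_r-\mathbb E[w_r\mid V]\big)=\sum_s\pi_r\pi_s\frac{q_r-q_s}q.$$

Since $q\ge\min\{\pi_r,\pi_s\}(q_r+q_s)$, the squared norm of term $s$ is at most $2J$, where

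$$J=\sum_V\min\{P_{\beta_r}(V),P_{\beta_s}(V)\}\sum_R(\sqrt{q_r}-\sqrt{q_s})^2.$$

Let $u=\beta_s-\beta_r$. Differentiating the square root of the conditional law along $\beta_r+tu$ bounds the inner sum by $\frac14\int_0^1\mathrm{Var}_t(S(u)\mid V)\,dt$, where both the law and the score are taken at $\beta_r+tu$. Every model on this segment has range at most $\eta$.

The utilities $-\ln X_i$ have a log-concave density with location $\beta$, and $V$ restricts them to a convex cone. Marginals of log-concave functions are log-concave (Prékopa 1973), so $P_\beta(V)$ is log-concave in $\beta$. The minimum in $J$ is therefore at most $P_{\beta_r+tu}(V)$, and (5) gives $J\lesssim\varepsilon^2|u|^2$. If $|u|\ge L$, Lemma 3.2 gives $J\lesssim e^{-cL^2}\lesssim\varepsilon^2$. $\square$

**Lemma 3.4** *Let $\beta$ have range at most $\eta$, let $u\in\mathbb C^m$ satisfy $|u|\le2/L$, and put $\Lambda=P_{\beta+u}/P_\beta$. For large $d$, there is a function $Z$ of $V$ with $|Z|\lesssim1$ and $\mathbb E_\beta|\Lambda-Z|^2\lesssim\varepsilon^2/L^2$.*

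**Proof:** Assume $L\ge96$ and $u\ne0$. Put $v_i=e^{u_i}-1$, so $|v|\le3/L$. Then $\Lambda=\prod_n\frac{1+z_n}{1+x_n}$, and $\tilde\Lambda=\prod_n\frac{1+z_n}{1+y_n}$ is a function of $V$. Let $W=\sum|x_n|^2$ and $Y=\sum|y_n-x_n|^2$. For $|x|\le1/2$, the function $\ln(1+x)-x$ is bounded by $|x|^2$ and its derivative by $2|x|$. Taking logarithms term by term,

$$|\ln\Lambda|\le|S|+W+1,\qquad|\ln\Lambda-\ln\tilde\Lambda|\le|S-\tilde S|+2\sqrt{WY}+2Y.$$

The variables $E_i=\theta_iX_i$ are independent standard exponentials. By (1),

$$S=\mathbb E\Big[\sum_iv_i(1-E_i)\,\Big|\,R\Big],\qquad W\le\mathbb E\Big[\sum_i|v_i|^2E_i\,\Big|\,R\Big].$$

For real $|t|\le1/2$ we have $\mathbb Ee^{t(1-E_i)}\le e^{t^2}$. Jensen's inequality, applied to $\pm\mathrm{Re}\,S$ and $\pm\mathrm{Im}\,S$, gives $\mathbb Ee^{|S|/(4|v|)}\lesssim1$. It also gives $\mathbb Ee^{W/(2|v|^2)}\le2$. So $T=|S|+W$ satisfies $\mathbb Ee^{LT/24}\lesssim1$.

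Let $Z$ be the point nearest to $\tilde\Lambda$ in the disc of radius $e^{97}$ about zero. The event $T>96$ contributes

$$\lesssim\mathbb E[e^{2T}\mathbf 1_{T>96}]\lesssim e^{-2L}\lesssim\varepsilon^2/L^2.$$

On its complement, $\Lambda$ lies in the disc, and

$$|\Lambda-Z|\lesssim\min\{1,|\ln\Lambda-\ln\tilde\Lambda|\}\lesssim|S-\tilde S|+\sqrt Y.$$

Now apply (5). $\square$

Define $\Phi(\beta)=P_\beta/P-\mathbb E[P_\beta/P\mid V]$, which is holomorphic within distance $1/2$ of each $\beta_r$. Approximate $P_{\beta_r+u}/P=w_r\Lambda$ by $\mathbb E[w_r\mid V]Z$. Lemmas 3.3 and 3.4 give

$$\|\Phi(\beta_r+u)\|\lesssim M:=\varepsilon\big(1/L+\min\{\Delta,L\}\big)\quad\text{for complex }|u|\le2/L.\tag{6}$$

### Measuring Directions

Center the vectors $a_r$. Choose a $2k$-dimensional subspace $U\subseteq\mathbf 1^\perp$ containing all $\beta_r$ and $a_r$, and identify it isometrically with $\mathbb R^{2k}$. A direction defines a functional on smooth functions on $U$:

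$$\mu(F)=\sum_r\big(b_rF(\beta_r)+\alpha_r\partial_{a_r}F(\beta_r)\big).$$

Thus $f(R)=\mu(P_\bullet(R))/P(R)$ and $f-\mathbb E[f\mid V]=\mu(\Phi)$. For $j\ge1$ and $h>0$, let

$$\|\mu\|_{j,h}=\sup\{\mu(F):\|\nabla^iF\|_\infty\le h^{-i}\text{ for }0\le i\le j\}.$$

This is nonincreasing in $j$, and $\|\mu\|_{j,h}\le(h'/h)^j\|\mu\|_{j,h'}$ for $h\le h'$.

**Lemma 3.5** *For all $h>0$, $\|\mu\|_{D,h}\lesssim\|\mu\|_{D+1,h}$. If $h\le\Delta$, then also $\|\mu\|_{D-2,h}\lesssim\|\mu\|_{D,h}$.*

**Proof:** Rescale so that $h=1$. Join components at distance less than $1/k$. The resulting clusters have diameter less than 1 and mutual distances at least $1/k$. For a cluster of $l$ components, list each twice as $x_0,\dots,x_{2l-1}$. Kergin's polynomial is

$$\sum_{j=0}^{2l-1}\int\nabla^jF(t_0x_0+\dots+t_jx_j)[x-x_0,\dots,x-x_{j-1}]\,dt,$$

where the $j$-th integral is over the standard simplex of volume $1/j!$. It matches $F$ and $\nabla F$ at every repeated node (Kergin 1980; Micchelli 1980).

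If the derivatives of $F$ through order $2l-1$ are bounded by 1, then all derivatives of this polynomial are $O(1)$ near the cluster. Multiply each polynomial by a smooth cutoff around its cluster and add the results. The sum has the same value under $\mu$ as $F$, and its derivatives through order $D+1$ are $O(1)$. We always have $2l-1\le D$. If $\Delta\ge1$, there are at least two clusters, so $2l-1\le D-2$. $\square$

**Lemma 3.6** *For all sufficiently large $m$, $\mathbb E|f|=\sum_R|\mu(P_\bullet(R))|\gtrsim\|\mu\|_{D,1}$.*

**Proof:** Otherwise there is a sequence with $m\to\infty$, $\|\mu\|_{D,1}=1$ and $\mathbb E|f|\to0$. We pass to subsequences freely.

*Step 1: a nonzero limit.* We use two facts that are uniform in $m$ and $\beta$.

(a) If $|\varphi(R)|\le1$, then $\beta\mapsto\mathbb E_\beta\varphi$ has bounded derivatives of each order. Indeed, integrating the moduli of the exponential densities gives $|\mathbb E_{\beta+u}\varphi|\le\prod_i1/\cos(\mathrm{Im}\,u_i)\le e$ for complex $|u|\le1$, and Cauchy's estimates apply.

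(b) If the probabilities of some events tend to zero at $\beta$, they do so at bounded distance from $\beta$. Indeed, for real $|u|\le1/2$, the likelihood ratio of $X$ has second moment $\prod_ie^{2u_i}/(2e^{u_i}-1)\lesssim1$. Apply Cauchy-Schwarz repeatedly.

Partition the components into groups so that distances stay bounded within groups and diverge between groups. Split $\mu=\sum_g\mu_g$ accordingly. Cutoffs show that $\|\mu_g\|_{D,1}\lesssim1$. By Lemma 3.5, some group has $\|\mu_g\|_{D+1,1}\gtrsim1$. Take one of its components $\beta^\circ$ as the origin.

Along a subsequence, $\mu_g$ converges weakly to a distribution $\mu_\infty$ with finite support. By the Arzelà-Ascoli theorem, convergence is uniform over functions bounded in $C^{D+1}$. Hence $\mu_\infty\ne0$.

Call $F$ *attainable* if $F(u)=\lim\mathbb E_{\beta^\circ+u}\varphi_m$ for all $u\in\mathbb R^{2k}$, where $|\varphi_m|\le1$. We claim that $\mu_\infty(F)=0$. Lemma 3.2 with $p=1$ gives events whose probabilities tend to 1 at $\beta^\circ$ and to 0 at the other groups. Multiply $\varphi_m$ by their indicators. By (b), the limit remains $F$ around $\beta^\circ$ and becomes zero around the other groups. By (a), the derivatives converge as well. So

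$$|\mu_\infty(F)|=\lim|\mu(\mathbb E_\bullet\varphi_m)|\le\lim\mathbb E|f|=0.$$

*Step 2: directions spread over many alternatives.* Write the coordinates of $u\in U$ as $u_i=\xi_i\cdot u$, where $\xi_i\in\mathbb R^{2k}$ and $\sum_i|\xi_i|^2=2k$. Relabel so that $|\xi_i|$ is nonincreasing, whence $|\xi_i|^2\le2k/i$. Assume that each $\xi_i$ converges to some $\bar\xi_i$. Choose $J$ so that $\bar\xi_1,\dots,\bar\xi_J$ span all these limits, and let $\mathcal T$ be their orthogonal complement. For $t\in\mathcal T$ we have $\max_i|t_i|\to0$.

Take a uniformly random perfect matching $\mathcal M$ of the first $2\lfloor m/2\rfloor$ alternatives. For every $t\in U$,

$$\mathbb E\Big(\sum_{ij\in\mathcal M}t_it_j\Big)^2=O(|t|^4/m).$$

Indeed, equal edges contribute $O(|t|^4/m)$. Disjoint edges contribute $O(m^{-2})$ times a sum over four distinct indices. That sum is a polynomial in the first four power sums of the matched coordinates, and it is $O(|t|^4)$ because $t\perp\mathbf 1$. We can therefore fix matchings with $\sum_{\mathcal M}(t_i-t_j)^2\to|t|^2$ for all $t$.

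Let $\pi_{ij}=P_{\beta^\circ}(i\succ j)$. The form

$$\mathcal B(t,u)=\lim\sum_{ij\in\mathcal M}\pi_{ij}(1-\pi_{ij})(t_i-t_j)(u_i-u_j)$$

is then positive definite. For $t\in\mathcal T$, take

$$\varphi_m=\exp\Big(\mathrm i\sum_{ij\in\mathcal M}(t_i-t_j)(\mathbf 1_{i\succ j}-\pi_{ij})\Big).$$

Its factors are independent. Write $\delta=t_i-t_j$ and $\gamma=u_i-u_j$. At $\beta^\circ+u$, the factor of edge $ij$ has mean

$$1+\pi_{ij}(1-\pi_{ij})(\mathrm i\delta\gamma-\delta^2/2)+O\big(|\delta|(\delta^2+\gamma^2)\big).$$

Since $\max|\delta|\to0$, the function $e^{\mathrm i\mathcal B(t,u)-\mathcal B(t,t)/2}$ is attainable.

*Step 3: the remaining directions.* Give each $i\le J$ its own $l_i$ reference alternatives $m+1-i,\ m+1-i-J,\dots$, where $l_i$ is fixed. Their vectors $\xi_j$ tend to zero, and we may assume that all the weights involved converge. Delete the finitely many matching edges that meet the references or $\{1,\dots,J\}$. This does not change the limit in Step 2. Multiply $\varphi_m$ by the indicator that each $i\le J$ beats all its references.

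Orders on disjoint sets are independent, so $\mu_\infty$ annihilates

$$e^{\mathrm i\mathcal B(t,u)}\prod_{i\le J}\big(1+\tau_ie^{-\bar\xi_i\cdot u}\big)^{-1},\qquad\text{where }\tau_i=\tau_i(l_i)\in[l_i/\eta,\ l_i\eta].$$

Each $\tau_i$ ranges independently over an infinite set. The value of $\mu_\infty$ on this function is rational in each $\tau_i$, so it vanishes identically. Differentiating at $\tau=0$ and $t=0$ shows that $\mu_\infty$ annihilates every polynomial in the coordinates of

$$\Psi(u)=\big((e^{-\bar\xi_i\cdot u})_{i\le J},\ \mathcal B(\cdot,u)|_{\mathcal T}\big).$$

Both $\Psi$ and its differential are injective, because the first coordinates determine $u$ modulo $\mathcal T$ and $\mathcal B$ is positive definite. Polynomials in $\Psi$ can therefore match any prescribed derivatives of bounded order at finitely many points. Hence $\mu_\infty=0$, a contradiction. $\square$

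**Proof of Theorem 3:** Put $h=1/L$. Pair $\Phi$ with any real unit vector in $L^2$. By (6) and Cauchy's estimates, the resulting function has $i$-th derivatives $\lesssim Mh^{-i}$ within distance $h$ of the components, for $i\le D$. A cutoff at scale $h$ gives $\|\mu(\Phi)\|\lesssim M\|\mu\|_{D,h}$.

If $\Delta\le h$, then $M\lesssim\varepsilon/L$ and $\|\mu\|_{D,h}\le L^D\|\mu\|_{D,1}$. Otherwise, let $h'=\min\{\Delta,1\}$. Then $M/h'^2\lesssim\varepsilon L$, and Lemma 3.5 gives

$$\|\mu\|_{D,h}\le(Lh')^{D-2}\|\mu\|_{D-2,h'}\lesssim(Lh')^{D-2}\|\mu\|_{D,h'}\le\frac{L^{D-2}}{h'^2}\|\mu\|_{D,1}.$$

In both cases $\|\mu(\Phi)\|\lesssim\varepsilon L^{D-1}\|\mu\|_{D,1}$. Since $m>d\ge d_0$, Lemma 3.6 gives $\|\mu\|_{D,1}\lesssim\|f\|$. Squaring proves the theorem. $\square$

## The Price in MSE

MSE averages over directions, and for a single PL the exponent $1/\eta$ disappears. Normalize $\sum_i\theta_i=1$. Let $I_R$ and $I_V$ be the Fisher information matrices for $\beta$, restricted to $\mathbf 1^\perp$, and let $J=\mathrm{diag}(\theta)-\theta\theta^\top$. The Cramér-Rao bound on the MSE of $\theta$ is $\mathrm{tr}(JI_V^{-1}J)$ divided by the number of agents. We take it to be infinite if $I_V$ is singular. Define the *excess MSE*

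$$e=\frac{\mathrm{tr}(JI_V^{-1}J)}{\mathrm{tr}(JI_R^{-1}J)}-1.$$

**Theorem 4** *Let $\theta$ have range at most $\eta$, and let $1\le d=p(m-1)\le m-1$. Independent sampling has $e\asymp\frac{1-p}{pm}$. For every design of degree $d$, the average of $e$ over permutations of $\theta$ is $\gtrsim\frac{1-p}{pm}$.*

**Proof:** We first reduce to a trace. By (1), $I_R\preceq\mathrm{Id}$. For independent sampling and real $v\perp\mathbf 1$, Lemma 3.1 gives $\mathbb E[S\tilde S]=\mathbb E\tilde S^2$, so $v^\top I_Vv\ge\mathbb E\tilde S^2$. For $n\ge m/2+1$, we have $n/(n+\kappa)\gtrsim1$ and

$$\Pr(i,j\in A_n)\ge\prod_{l=n+1}^m\frac{l-2}{l-2+2\eta}\ge e^{-2\eta}.$$

Summing (4) over these $n$ gives $\mathbb E\tilde S^2\gtrsim m^{-1}\sum_{i<j}(v_i-v_j)^2=|v|^2$. Thus $I_R\succeq I_V\succeq c\,\mathrm{Id}$.

The eigenvalues of $J$ on $\mathbf 1^\perp$ are $\asymp1/m$. With $I_t=(1-t)I_R+tI_V$,

$$I_V^{-1}-I_R^{-1}=\int_0^1I_t^{-1}(I_R-I_V)I_t^{-1}dt.$$

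Let $\Sigma=\mathrm{tr}(I_R-I_V)=\sum_i\mathbb E\,\mathrm{Var}(s_i\mid V)$. We conclude that $e\gtrsim\Sigma/m$ for every design, and $e\lesssim\Sigma/m$ for independent sampling.

*Lower bound.* After a random permutation of $\theta$, the order $R$ is uniform. Given $G$, alternative $i$ loses all its comparisons with probability $1/(\deg i+1)$. If also $K=0$, then $i$ is last, which has probability $1/m$. By (2), Lemma 1.1 and Jensen's inequality, the average of $\Sigma/m$ is at least

$$\frac1{4\eta}\Big(\frac1{d+1}-\frac1m\Big)\asymp\frac{1-p}{pm}.$$

Independent sampling is invariant under permutations, so for it the bound holds at every $\theta$.

*Upper bound.* We estimate $R$ from $V$ and evaluate the score at the estimate.

**Lemma 4.1** *For every $p\in(0,1]$, independent sampling admits a randomized estimate $\hat R$ such that, for every $R$, two alternatives $t$ places apart are inverted with probability at most $(1-p)(128/(pt))^4$.*

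**Proof:** The claim is trivial for $p\le1/m$. We deduce it for $p$ from the claim for $p/2$. Using extra randomness, write $G$ as the union of independent graphs $G_1,G_2$ with densities $p/2$ and $p'=p/(2-p)$.

Compute a preliminary order from $G_1$, and let $\nu_i$ count its inversions involving $i$. By Minkowski's inequality,

$$\|\nu_i\|_2\le2\sum_{t\ge1}\min\{1,(256/(pt))^2\}\le2^{10}/p.$$

Correct the preliminary position of $i$ by $+1/p'$ for each unexpected win in $G_2$ and by $-1/p'$ for each unexpected loss. Given the preliminary order, the error $\zeta_i$ of the corrected position is a sum of $\nu_i$ independent centered terms. Each has variance $\sigma^2=2(1-p)/p$ and size at most $2/p$. Hence

$$\mathbb E\zeta_i^4\le3\sigma^4\,\mathbb E\nu_i^2+\sigma^2(2/p)^2\,\mathbb E\nu_i\le2^{24}(1-p)/p^4.$$

Sort by corrected positions. An inversion at distance $t$ requires $|\zeta_i-\zeta_j|\ge t$, which has probability at most $2^{28}(1-p)/(pt)^4$. $\square$

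Assume $p<1$, and now let $\nu_i$ count the inversions of $\hat R$ involving $i$. With $y=128(1-p)^{1/4}/p$, Minkowski's inequality gives

$$\|\nu_i\|_2\le z:=4\min\{y,y^2\},\qquad\min\{z,z^2\}\lesssim(1-p)/p.$$

We have $|n_i-\hat n_i|\le\nu_i$. Also, $Z_n=|A_n\setminus\hat A_n|$ is at most $\min\{n,\nu_{i_n}\}$. Indeed, $i_n$ is inverted with all of $A_n\setminus\hat A_n$ if $i_n\in\hat A_n$, and with all of $\hat A_n\setminus A_n$ otherwise. Let $H(n)=\sum_{l<n}1/l$. By (1),

$$|s_i(R)-s_i(\hat R)|\le\eta\,|H(n_i)-H(\hat n_i)|+\eta^2\sum_{n\ge n_i}Z_n/n^2.$$

We use the dual Hardy inequality $\sum_l(\sum_{n\ge l}x_n/n)^2\le4\sum_nx_n^2$. It bounds the expected sum of squares of the second terms by a constant times $\sum_n\min\{1,z^2/n^2\}\lesssim\min\{z,z^2\}$.

For the first terms, let $\ell=\lceil z\rceil$. By the same inequality, replacing $H(n)$ with $H(\max\{n,\ell\})$ has total squared error at most $4(\ell-1)$ in each of the two orders. For $n,n'\ge\ell$, comparing $1/x$ with $\ell^{-1/4}x^{-3/4}$ and integrating gives

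$$|H(n)-H(n')|\le8|n-n'|\,\ell^{-1/4}n^{-3/4}.$$

The remaining expected sum of squares is thus $\lesssim z^2\ell^{-1/2}\sum_n\max\{n,\ell\}^{-3/2}\lesssim z^2/\ell$. Both $\ell-1$ and $z^2/\ell$ are at most $\min\{z,z^2\}$. Therefore

$$\Sigma\le\sum_i\mathbb E\big(s_i(R)-s_i(\hat R)\big)^2\lesssim(1-p)/p,$$

which completes the proof of Theorem 4. $\square$

**Corollary 5** *Fix $\delta>0$, and let an admissible $k$-PL have centered components with $|\beta_r-\beta_s|^2\ge\delta m$ for all $r\ne s$. For sufficiently large $m$ and $1\le d\le(m-1)/2$, independent sampling multiplies the Cramér-Rao bound on the total MSE of the components by $1+\Theta(1/d)$.*

**Proof:** If component labels are revealed, the information matrix is block diagonal. It has blocks $\alpha_rI_V(\beta_r)$ and one block for the mixing coefficients, all bounded below, so Theorem 4 gives the claim in this case. By Lemma 3.2, $V$ determines the label with error probability $e^{-\Omega(m)}$. The labeled scores are polynomially bounded in $m$. Hiding the label therefore changes the information matrix and its inverse by $e^{-\Omega(m)}$, and the same holds for linear orders. This is negligible because $d\le m$. $\square$

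## Conclusions and Future Work

For a fixed number of components, bounded ranges and mixing coefficients bounded below, independent sampling has the smallest worst-case information loss among nonadaptive designs, up to constants, when $d_0\le d\le(m-1)/2$. For one PL or a well-separated mixture, its cost in MSE is of order $1/d$, which is qualitatively consistent with the experiments of Liu et al. (2019). Nearly coincident components are much harder, and can require exponentially many comparisons per alternative in $k\eta$.

Our results concern Fisher information, so they describe the regime of many agents. They do not guarantee that EM reaches a global optimum. The constants in Theorem 3 come from compactness and are not explicit, and it remains open whether $d=e^{O(k\eta)}$ suffices for uniform mixtures. Finite-sample bounds and other random utility models are also left open.
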